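# FIRST-ORDER APPROXIMATION OF THE MINIMUM WEIGHT IN THE OBSTACLE THREE-LAYERED PLATE PROBLEM

Claude

*Autonomous unpublished manuscript*

The weight of a clamped three-layered parallelogram plate above a rigid obstacle is minimized under bounds on mean stresses. The Lipschitz continuous thickness of the exterior layers enters the stiffness, the load and the unilateral constraint. For almost every feasible stress limit, the penalty method is shown to be exact for all sufficiently small penalty parameters. For these limits, a $C^{1,1}$ obstacle and a square integrable load, the penalized finite element problem yields the minimum weight with an error $O(h)$, and its solutions violate the true stress constraints by at most $O(h)$. An example with smooth data shows that the order for the optimal value cannot be raised. Convergence without a rate is proved for every feasible stress limit and a continuous obstacle, when the penalty parameter is suitably coupled to the mesh size.

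*Key words:* three-layered plate, optimal thickness, design-dependent obstacle, exact penalty, sharp error estimate

## 1. Introduction

A computed minimum weight design is useful only if one knows how far its weight is from the true minimum, and by how much the real structure exceeds the allowed stress. We study both questions for a three-layered plate resting on a rigid obstacle.

The problem is taken from Lovíšek (2002). He proved that an optimal thickness exists and that solutions of penalized problems have subsequences converging to one as the penalty parameter $\varepsilon$ tends to zero (his Theorem 3 and Lemma 7). For fixed $\varepsilon$, he also proved that finite element solutions have subsequences converging to a solution of the penalized problem (his Theorem 4). That result concerns only a set of admissible deflections which does not depend on the thickness. Neither limit comes with a rate. The closest other works are Hlaváček (1994), on a mixed method for the penalized problem, and Hlaváček and Lovíšek (2001), on pseudoplates.

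Error estimates are known for neighbouring problems. Brenner et al. (2012) obtained the order $h$ for a uniform clamped convex plate above a fixed smooth obstacle. Meyer and Thoma (2013) treated the control of a second order obstacle problem through its right-hand side, under a quadratic growth condition. Deckelnick et al. (2015) analysed a thickness problem for plates without contact. We know of no rate for a plate whose thickness controls both the operator and the obstacle.

We consider a clamped parallelogram plate with the thickness-dependent obstacle, and compare the discrete problem directly with the original constrained problem. Theorem 1 shows that the penalty is exact for all feasible stress limits outside a set of measure $O(\varepsilon)$. The main result is Theorem 3. Outside that set, for a $C^{1,1}$ obstacle and a load in $L_2$, it bounds the error in the weight by $Ch/\varepsilon$ and the excess stress by $Ch$. No assumption is made on the shape of the contact set, and no uniqueness or second order condition is required. By Theorem 4 the order $h$ for the optimal value is sharp. Two corollaries deal with pointwise stress bounds and with Lovíšek's second cost functional, the total contact force.

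The difficulty lies in the obstacle. Interpolating a Lipschitz thickness moves the obstacle by $O(h)$, and the usual stability estimate then gives only $O(h^{1/2})$ for the deflection. We avoid this loss by reshaping the exterior layers before interpolating, so that the plate touches the obstacle on every cell which meets the original contact set. Lemma 4 shows that this is possible within the same bounds on the thickness and its slopes, at a cost $O(h)$.

All results concern global minimizers. We claim no rate for the thickness itself, and we do not treat the unilaterally supported edge which Lovíšek also considers.

## 2. Basic relations

In skew coordinates parallel to its sides, and after scaling, the plate occupies $\Omega=(-1,1)^2$. We put $V=H_0^2(\Omega)$ and $\|v\|=\|\nabla^2v\|_{L_2(\Omega)}$, and write $\|\cdot\|_\infty$ for the maximum norm. Given $e_{\min}<e_{\max}$ and $C_1,C_2>0$, let $d(x)=C_1|x_1|+C_2|x_2|$ and

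$$U_{ad}=\{e:\ e_{\min}\le e\le e_{\max},\ \ |e(x)-e(y)|\le d(x-y)\ \text{ for } x,y\in\overline\Omega\}.$$

The last condition means $|\partial_je|\le C_j$. The set $U_{ad}$ is compact in $C(\overline\Omega)$.

The operator, the load and the obstacle are

$$\langle A(e)v,w\rangle=\int_\Omega a(e)\,\mathbb C\nabla^2v:\nabla^2w\,dx,\qquad f(e)=f_0+\omega e,\qquad \psi(e)=\mathcal S+\gamma e .$$

Here $\mathbb C$ is a constant symmetric positive definite tensor on symmetric matrices, $a$ is a positive Lipschitz function on $[e_{\min},e_{\max}]$, $\omega\in\mathbb R$ and $\gamma\ge0$. We always assume

**(H0)** $\quad f_0\in V^*$, $\ \mathcal S\in C(\overline\Omega)$, and $\mathcal S+\gamma e_{\max}<0$ on $\partial\Omega$.

For rates of convergence we also assume

**(H1)** $\quad f_0\in L_2(\Omega)$, $\ \mathcal S\in C^{1,1}(\overline\Omega)$.

Let $\mathcal K(e)=\{v\in V: v\ge\psi(e)\}$. The **state problem** is to find $u(e)\in\mathcal K(e)$ with

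$$\langle A(e)u(e)-f(e),v-u(e)\rangle\ge0\qquad\forall v\in\mathcal K(e).\tag{2.1}$$

The weight, and the mean stresses on given subdomains $\Omega_1^*,\dots,\Omega_N^*$, are measured by

$$W(e)=\int_\Omega e\,dx,\qquad F_i(e,v)=\frac1{|\Omega_i^*|}\int_{\Omega_i^*}b(e)\,\mathcal N(\nabla^2v)\,dx,$$

where $b$ is positive and Lipschitz and $\mathcal N$ is a positive definite quadratic form.

This contains the model of Lovíšek (2002). If the core thickness $H_0$ satisfies $H_0+e=H=\text{const}$, then $a(e)=e$ and $\gamma=1/2$. His Norris criterion, with a fixed ratio $\sigma_R/\tau_R$, reads $F_i\le s$ with $s=\sigma_R^2$ and $b(e)$ proportional to $e^2/(H+e)^4$. The core being light, the physical weight is an increasing affine function of $W$. A constant $H_0$ corresponds to $a(e)=e(H_0+e)^2$ and $\gamma=1$.

For a stress limit $s\ge0$ and $0<\varepsilon\le1$, put

$$\Phi(e,v)=\sum_{i=1}^N[F_i(e,v)-s]^+,\qquad J_\varepsilon(e,v)=W(e)+\frac1\varepsilon\Phi(e,v).$$

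The **optimal control problem** and its penalized form are

$$(\mathcal P)\qquad m(s)=\min\{W(e):\ e\in U_{ad},\ \Phi(e,u(e))=0\},$$

$$(\mathcal P_\varepsilon)\qquad m_\varepsilon(s)=\min\{J_\varepsilon(e,u(e)):\ e\in U_{ad}\}.$$

Constants $C$ do not depend on $e$, $s$, $\varepsilon$ or the mesh. For $v,v'$ in a bounded subset of $V$,

$$|\Phi(e,v)-\Phi(e',v')|\le C(\|e-e'\|_\infty+\|v-v'\|).\tag{2.2}$$

## 3. Existence of a solution and exactness of the penalty

Let $\Lambda(e)=\{x:u(e)=\psi(e)\}$ be the contact set and $\mu(e)=A(e)u(e)-f(e)$ the contact force.

**Lemma 1.** Problem (2.1) has a unique solution. All sets $\Lambda(e)$ lie in one compact set $\Omega_0\subset\Omega$, and $\mu(e)$ is a non-negative measure supported in $\Lambda(e)$. Moreover,

$$\|u(e)\|+\mu(e)(\Omega)\le C,\qquad \|u(e)-u(e')\|\le C\|e-e'\|_\infty^{1/2}.\tag{3.1}$$

**Proof.** By (H0), one function $v_0\in C_0^\infty(\Omega)$ belongs to every $\mathcal K(e)$. Uniform coercivity gives unique solvability, and the choice $v=v_0$ gives $\|u(e)\|\le C$. The deflections are therefore equicontinuous. They vanish on $\partial\Omega$, so (H0) excludes contact in a fixed boundary strip.

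By (2.1), $\mu(e)$ is a non-negative distribution which vanishes outside $\Lambda(e)$. Fix $r_0>0$ and $\chi\in C_0^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on the closed $2r_0$-neighbourhood of $\Omega_0$. Then $\mu(e)(\Omega)=\langle\mu(e),\chi\rangle\le C$. By density, $\langle\mu(e),v\rangle=\int v\,d\mu(e)$ for all $v\in V$.

Let $w=u(e)-u(e')$. We have $w\le\gamma(e-e')$ on $\Lambda(e)$ and $-w\le\gamma(e'-e)$ on $\Lambda(e')$. Hence

$$\langle A(e)w,w\rangle=\langle(A(e')-A(e))u(e')+f(e)-f(e'),w\rangle+\int w\,d(\mu(e)-\mu(e'))\le C\|e-e'\|_\infty .\qquad\square$$

Let $s_0=\min_{e\in U_{ad}}\max_iF_i(e,u(e))$ be the least feasible stress limit. By (3.1) and compactness, $(\mathcal P)$ has a solution for $s\ge s_0$, and $(\mathcal P_\varepsilon)$ always has one. The function $m$ is non-increasing. Define

$$\Sigma_\varepsilon=\Big\{s\ge s_0:\ m(s)-m(t)>\frac{t-s}{2\varepsilon}\ \text{ for some } t>s\Big\}.$$

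The next theorem applies, in quantitative form, the principle that almost every constraint level is calm and that calmness gives an exact penalty (Clarke, 1983; Burke, 1991).

**Theorem 1.** The sets $\Sigma_\varepsilon$ decrease as $\varepsilon$ decreases, and

$$\operatorname{meas}\Sigma_\varepsilon\le4\varepsilon|\Omega|(e_{\max}-e_{\min}).$$

If $s\ge s_0$ and $s\notin\Sigma_\varepsilon$, then

$$W(e)\ge m(s)-\frac1{2\varepsilon}\Phi(e,u(e))\qquad\forall e\in U_{ad}.\tag{3.2}$$

In that case $m_\varepsilon(s)=m(s)$, and $(\mathcal P)$ and $(\mathcal P_\varepsilon)$ have the same solutions.

**Proof.** The monotonicity in $\varepsilon$ is clear. For each $s\in\Sigma_\varepsilon$ choose $t$ as in the definition, and let $O$ be the union of the intervals $(s,t)$. A point of $\Sigma_\varepsilon\setminus O$ is the left end of a component of $O$, so there are only countably many such points.

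A minimal finite cover of a compact subset of $O$ by these intervals splits into two families of disjoint intervals. Each family has total length at most $2\varepsilon$ times the oscillation of $m$. This oscillation is at most $|\Omega|(e_{\max}-e_{\min})$, which proves the bound on the measure.

Any $e$ is feasible for the limit $t=s+\Phi(e,u(e))$. Thus $W(e)\ge m(t)$, which gives (3.2). Consequently $J_\varepsilon(e,u(e))\ge m(s)+\Phi(e,u(e))/(2\varepsilon)$, and the last assertion follows. $\square$

### Regularity of the deflection

Let $Lv=\operatorname{div}\operatorname{div}(\mathbb C\nabla^2v)$. We use two published facts. For a homogeneous elliptic operator $L$ of order four with constant real coefficients, on a convex polygon, the solution $v\in H_0^2$ of $Lv=F$ satisfies

$$\|v\|_{H^3}\le C\|F\|_{H^{-1}},\qquad \|v\|_{W^{2,\infty}}\le C\|F\|_{W^{-1,4}}.\tag{3.3}$$

The first is the corner regularity theorem (Dauge, 1988). It applies because an angle less than $\pi$ has no Dirichlet exponent $\lambda$ with $0\le\operatorname{Re}\lambda\le2$ (Kozlov et al., 2001, Chapter 8). The second is due to Kozlov and Maz'ya (2001).

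In the next two lemmas, $A_kv=\operatorname{div}\operatorname{div}(k\,\mathbb C\nabla^2v)$, where $k$ ranges over the functions with $0<k_0\le k\le k_1$ and $|\nabla k|\le k_2$. The constants are uniform in this class.

**Lemma 2.** Both assertions in (3.3) hold for $A_k$ in place of $L$. If $v\in V$ and $A_kv$ is supported in a given compact set, then $|\nabla^2v|\le C\|v\|$ outside any fixed neighbourhood of that set.

**Proof.** For $v\in H^3\cap V$ put $M=\mathbb C\nabla^2v$ and $T_kv=\operatorname{div}(k\operatorname{div}M)$. Then

$$A_kv=T_kv+\operatorname{div}(M\nabla k)=kLv+\nabla k\cdot\operatorname{div}M+\operatorname{div}(M\nabla k).\tag{3.4}$$

Multiplication by $k$ is an automorphism of $W^{-1,q}$ for $1<q<\infty$. The last two terms in (3.4) are compact from $H^3\cap V$ to $H^{-1}$. Hence $T_k$ and $A_k$ are Fredholm of index zero between these spaces. Being injective, $A_k$ is bijective.

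The Fredholm property also gives $\|v\|_{H^3}\le C_k(\|T_kv\|_{H^{-1}}+\|v\|)$. We have $\|T_k-T_{k'}\|\le C\|k-k'\|_\infty$, and the class of coefficients is compact in $C(\overline\Omega)$. So $C_k$ can be chosen uniformly. The uniform $H^3$ estimate now follows from

$$\|(A_k-T_k)v\|_{H^{-1}}\le C\|v\|\le C\|A_kv\|_{H^{-1}}.$$

Since $L_2\subset W^{-1,4}$ and $H^1\subset L_4$, identity (3.4) then gives $\|Lv\|_{W^{-1,4}}\le C\|A_kv\|_{W^{-1,4}}$. This proves the $W^{2,\infty}$ estimate.

For $\eta\in C^\infty(\overline\Omega)$, the product rule and one integration by parts give

$$\|A_k(\eta v)-\eta A_kv\|_{W^{-1,q}}\le C\|v\|_{W^{2,q}(\Omega\cap\operatorname{supp}\eta)}.$$

Apply this with $q=2$ and then with $q=4$, using two nested cut-off functions which vanish near the support of $A_kv$. This proves the local assertion. $\square$

The use of the fundamental solution below goes back to Frehse (1973) and Caffarelli and Friedman (1979). Part 2° reflects the known finite element order for point loads (Scott, 1973).

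**Lemma 3.** Let $u\in V$ solve $A_ku=f+\mu$, where $f\in L_2$ and $\mu\ge0$ is a measure supported in a fixed compact subset of $\Omega$. With constants depending on a bound for $\|f\|_{L_2}+\mu(\Omega)$, the following hold.

1° $\|u\|_{C^{1,1/2}(\overline\Omega)}\le C$, and $|\nabla^2u|\le C$ at any fixed positive distance from $\operatorname{supp}\mu$.

2° For $0<h\le2$ one can write $u=u_2+u_3+u_4$, with $u_j\in V\cap H^j$ and $\|u_j\|_{H^j}\le Ch^{3-j}$.

3° There is a symmetric positive definite matrix $B$, depending only on $\mathbb C$, with the following property. For $x\in\overline\Omega$ and $0<r\le1$ there is a number $\ell\ge0$ such that

$$|\nabla u(y)-\nabla u(y')+\ell B(y-y')|\le Cr\qquad\forall y,y'\in\overline B_r(x)\cap\overline\Omega.\tag{3.5}$$

In particular, $u-C|x|^2$ is concave.

**Proof.** Let $P(\theta)=\mathbb C(\theta\otimes\theta):(\theta\otimes\theta)$. The plane wave formula (John, 1955) gives the fundamental solution of $L$,

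$$G(x)=\frac1{8\pi^2}\int_{|\theta|=1}\frac{(x\cdot\theta)^2\log|x\cdot\theta|}{P(\theta)}\,d\theta=\frac12(Bx\cdot x)\log|x|+G_0(x),\qquad B=\frac1{4\pi^2}\int_{|\theta|=1}\frac{\theta\otimes\theta}{P(\theta)}\,d\theta .$$

The function $G_0$ is homogeneous of degree two, and it is smooth off the origin by ellipticity. Hence $|\nabla^3G|\le C/|x|$, and $\nabla G-Bx\log|x|$ is Lipschitz.

Put $\nu=\mu/k$ and $v=\chi\,(G*\nu)$, where $\chi\in C_0^\infty(\Omega)$ equals one near the fixed compact set. Then $v$ is bounded in $W^{3,4/3}\subset W^{2,4}\subset C^{1,1/2}$, and $Lv-\nu$ is bounded in $L_\infty$. Identity (3.4) holds for $v$ in $W^{-1,4/3}$. As $L_{4/3}\subset W^{-1,4}$, it shows that $A_kv-\mu$ is bounded in $W^{-1,4}$. By Lemma 2,

$$\|u-v\|_{H^3}+\|u-v\|_{W^{2,\infty}}\le C.\tag{3.6}$$

This proves 1°.

Extend $v$ by zero. Since $Lv$ is a measure of bounded variation, $|\hat v(\xi)|\le C(1+|\xi|)^{-4}$. Let $u_4$ be the convolution of $v$ with an even mollifier of radius $ch$, with $c$ so small that its support stays in $\Omega$. Plancherel's identity gives $\|u_4\|_{H^4}^2\le Ch^{-2}$ and

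$$\|v-u_4\|_{H^2}^2\le C\int_{\mathbb R^2}(1+|\xi|)^{-4}\min(1,h^4|\xi|^4)\,d\xi\le Ch^2 .$$

Thus 2° holds with $u_2=v-u_4$ and $u_3=u-v$.

By (3.6), it suffices to prove (3.5) for $G*\nu$. Fix $\xi$, and put

$$R=|x-\xi|+r,\qquad \Theta(y)=(y-\xi)\log\frac{|y-\xi|}{R}.$$

If $|x-\xi|\le2r$, then $|\Theta|\le Cr$ on $\overline B_r(x)$. Otherwise $1/3\le|y-\xi|/R\le1$ on this ball, so that $|\nabla\Theta|\le C$. In both cases

$$\nabla G(y-\xi)-\nabla G(y'-\xi)=B(y-y')\log R+O(r).$$

Integration with respect to $\nu$ gives (3.5), with

$$\ell=\int\log\frac4{|x-\xi|+r}\,d\nu(\xi)\ge0.$$

Finally, take $x=y$ and $r=|y-y'|\le1$. Then $(\nabla u(y)-\nabla u(y'))\cdot(y-y')\le C|y-y'|^2$, which gives the concavity. $\square$

### Enlargement of the contact set

A corner in the graph of $e$ can carry a point force. Then $\nabla^2u(e)$ is unbounded, and so is $\ell$ as $r\to0$. The next proof exploits the sign of $\ell$: at a contact point, a large $\ell$ leaves room in the slope constraints.

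**Lemma 4.** Assume (H1) and $\gamma>0$. There is $\delta_0>0$ such that for $e\in U_{ad}$ and $0<\delta\le\delta_0$ one can find $e^\delta\in U_{ad}$ and $u^\delta\in\mathcal K(e^\delta)$ with

$$\|e^\delta-e\|_\infty+\|u^\delta-u(e)\|\le C\delta,\qquad u^\delta=\psi(e^\delta)\ \text{ on }\ \Lambda_\delta=\{z:\operatorname{dist}(z,\Lambda(e))\le\delta\}.$$

**Proof.** We may assume $\Lambda(e)\ne\emptyset$. Put $g=(u(e)-\mathcal S)/\gamma$. Then $g\ge e$, with equality on $\Lambda(e)$. By Lemmas 1 and 3, $g$ is uniformly Lipschitz, is bounded in $H^2$, and satisfies (3.5) with a uniform constant $C_0$. Also

$$g(x)-g(y)\le e(x)-e(y)\le d(x-y)\qquad\forall x\in\Lambda(e),\ y\in\overline\Omega.\tag{3.7}$$

*Step 1.* We show that, with a uniform constant $C_*$,

$$g(z)-g(y)\le(1+C_*\delta)\,d(z-y)\qquad\forall z\in\Lambda_\delta,\ y\in\overline\Omega.\tag{3.8}$$

Choose $x\in\Lambda(e)$ with $|z-x|\le\delta$, and let $\zeta=y-z\ne0$. The Lipschitz bound and (3.7) give $g(z)-g(y)\le d(\zeta)+C\delta$. This settles the case $|\zeta|>r_0$.

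Let $|\zeta|\le r_0$. Denote the least eigenvalue of $B$ by $\beta_0$, and set

$$K=4|B|/\beta_0,\qquad r=\max(|\zeta|,K\delta),\qquad\theta=\zeta/|\zeta|,\qquad\beta=B\theta\cdot\theta .$$

We require $\delta_0\le r_0/K$, so that $\overline B_{2r}(x)\subset\Omega$. Let $\ell$ be the number in (3.5) for $g$ on this ball. Integrating from $x$ to $x+2r\theta$ and using (3.7), we obtain

$$d(\theta)\ge\frac{g(x)-g(x+2r\theta)}{2r}\ge-\nabla g(x)\cdot\theta+\ell\beta r-2C_0r .$$

Integrating from $z$ to $y$ and using $|B|\delta\le\beta r/4$, we obtain

$$\frac{g(z)-g(y)}{|\zeta|}\le-\nabla g(x)\cdot\theta+\ell\Big(|B|\delta+\frac{\beta|\zeta|}2\Big)+2C_0r\le-\nabla g(x)\cdot\theta+\frac34\ell\beta r+2C_0r.$$

Together these give

$$\frac{g(z)-g(y)}{|\zeta|}\le d(\theta)+\Big(4C_0-\frac{\ell\beta}4\Big)r .$$

This implies (3.8) if $r=K\delta$ or if $\ell\beta\ge16C_0$.

In the remaining case $r=|\zeta|$ and $\ell\le16C_0/\beta_0$. By (3.5), the oscillation of $\nabla g$ on the ball is then at most $C|\zeta|$. So the function $x'\mapsto g(x')-g(x'+\zeta)$ changes by at most $C\delta|\zeta|$ along the segment from $x$ to $z$. At $x$ it is at most $d(\zeta)$, by (3.7). This proves (3.8).

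*Step 2.* As in McShane's extension formula, define

$$\tilde e(y)=\max\Big\{e(y),\ \max_{z\in\Lambda_\delta}\big[g(z)-(1+C_*\delta)\,d(y-z)\big]\Big\}.$$

This function has Lipschitz constant at most $1+C_*\delta$ with respect to $d$. By (3.8), $e\le\tilde e\le g$, and $\tilde e=g$ on $\Lambda_\delta$. For $z\in\Lambda_\delta$ we have

$$g(z)\le e(z)+C\delta\le e(y)+d(y-z)+C\delta,$$

so that $\tilde e\le e+C\delta$.

Take $t=C'\delta$ with $C'$ sufficiently large, and decrease $\delta_0$ so that $t\le1$. Then

$$e^\delta=\tilde e-t(\tilde e-e_{\min})$$

belongs to $U_{ad}$. With $\chi$ from Lemma 1, put

$$u^\delta=u(e)-t\gamma\chi\,(g-e_{\min})\in V.$$

Both required distance bounds hold. Finally,

$$u^\delta-\psi(e^\delta)=\gamma\big[(1-t)(g-\tilde e)+t(1-\chi)(g-e_{\min})\big].$$

The right-hand side is non-negative and vanishes on $\Lambda_\delta$. $\square$

## 4. Approximate optimal control. Error estimates for the finite element method

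We use the same elements as Lovíšek (2002). Divide $\Omega$ into $n^2$ squares of side $h=2/n$. Let $V_h\subset V$ consist of the $C^1$ piecewise bicubic functions. Let $U_{ad,h}$ consist of the piecewise bilinear members of $U_{ad}$. Put

$$\mathcal K_h(e_h)=\{v\in V_h:\ v\ge\psi(e_h)\ \text{ at all nodes}\}.$$

The **approximate state problem** is to find $u_h(e_h)\in\mathcal K_h(e_h)$ with

$$\langle A(e_h)u_h(e_h)-f(e_h),v-u_h(e_h)\rangle\ge0\qquad\forall v\in\mathcal K_h(e_h).\tag{4.1}$$

The approximate optimal control problem is

$$(\mathcal P_{\varepsilon,h})\qquad m_{\varepsilon,h}(s)=\min\{J_\varepsilon(e_h,u_h(e_h)):\ e_h\in U_{ad,h}\}.$$

We need two interpolation operators. The bilinear nodal interpolation $I_h$ preserves non-negativity. It maps $U_{ad}$ into $U_{ad,h}$, because $\partial_jI_he$ is a convex combination of difference quotients of $e$ in the direction $x_j$. By scaling,

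$$\|v-I_hv\|_\infty\le Ch\|v\|\qquad\forall v\in V.\tag{4.2}$$

The second operator, $\Pi_h:V\to V_h$, is of the type used by Girault and Scott (2002). At each node $p$ choose an adjacent edge, lying on $\partial\Omega$ if $p\in\partial\Omega$. Project the traces of $\partial_1v$ and $\partial_2v$ on this edge orthogonally in $L_2$ onto cubic polynomials. The four degrees of freedom of $\Pi_hv$ at $p$ are $v(p)$, the values of the two projections, and, for the mixed derivative, the tangential derivative of the projected transversal derivative.

These functionals are bounded on $H^2$ of an adjacent cell and exact for cubic polynomials. They vanish at boundary nodes when $v\in V$. The Bramble–Hilbert lemma gives

$$\Pi_hv=v\ \text{ at the nodes},\qquad\|v-\Pi_hv\|\le Ch^{j-2}\|v\|_{H^j}\quad(j=2,3,4).\tag{4.3}$$

By Lemma 3, 2°, every function $u$ as in that lemma therefore satisfies

$$\|u-\Pi_hu\|\le Ch.\tag{4.4}$$

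The set $\mathcal K_h(e_h)$ is a fixed polyhedral cone translated by a vector which depends continuously on $e_h$. Hence $u_h(e_h)$ exists, is unique and depends continuously on $e_h$, and $(\mathcal P_{\varepsilon,h})$ has a solution. There is also a non-negative measure $\mu_h(e_h)$, carried by the nodes at which $u_h(e_h)=\psi(e_h)$, such that

$$\langle A(e_h)u_h(e_h)-f(e_h),v\rangle=\int v\,d\mu_h(e_h)\qquad\forall v\in V_h.\tag{4.5}$$

Testing (4.1) with $\Pi_hv_0$ gives $\|u_h(e_h)\|\le C$. As in Lemma 1, we may therefore assume that $\Omega_0$ contains all contact nodes.

### Convergence of Ritz approximations

The following is a variant of the estimate of Falk (1974).

**Lemma 5.** For $e\in U_{ad}$, $e_h\in U_{ad,h}$ and $v_h\in\mathcal K_h(e_h)$,

$$\|u(e)-u_h(e_h)\|\le C\big(h+\|e-e_h\|_\infty+\|u(e)-v_h\|\big)+C\Big(\int I_h\big(v_h-\psi(e_h)\big)\,d\mu(e)\Big)^{1/2}.$$

**Proof.** Let $D=h+\|e-e_h\|_\infty+\|u(e)-v_h\|$ and $w=u_h(e_h)-v_h$. The functional $A(e_h)v_h-f(e_h)$ differs from $\mu(e)$ by at most $CD$ in $V^*$. By (4.1), (4.2) and (3.1),

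$$\langle A(e_h)w,w\rangle\le\langle f(e_h)-A(e_h)v_h,w\rangle\le CD\|w\|-\int I_hw\,d\mu(e).$$

At the nodes, $-w\le v_h-\psi(e_h)$. Hence $-I_hw\le I_h(v_h-\psi(e_h))$ everywhere. Coercivity and Young's inequality finish the proof. $\square$

**Theorem 2.** Under (H0) there is a function $\rho(h)\ge h$, tending to zero with $h$, such that:

1° $\|u(e_h)-u_h(e_h)\|\le\rho(h)$ for every $e_h\in U_{ad,h}$;

2° for every $e\in U_{ad}$ there is $e_h\in U_{ad,h}$ with $\|e-e_h\|_\infty+\|u(e)-u_h(e_h)\|\le\rho(h)$.

If (H1) also holds, one can take $\rho(h)=Ch$.

**Proof.** Given $e$, apply Lemma 5 with $e_h=I_he$ and $v_h=\Pi_hu(e)$. Then $\|e-e_h\|_\infty\le Ch$. The gap $\phi=u(e)-\psi(e)$ vanishes on the support of $\mu(e)$, so the integral in Lemma 5 equals

$$\int(I_h\phi-\phi)\,d\mu(e).\tag{4.6}$$

The gaps are equicontinuous, so (4.6) tends to zero uniformly in $e$. By Lemma 1 the set of all $u(e)$ is compact in $V$. Hence, by (4.3) and density, $\|u(e)-\Pi_hu(e)\|\to0$ uniformly in $e$. This proves 2°. It also proves 1°, because $I_he=e$ for $e\in U_{ad,h}$.

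Now assume (H1). Then (4.4) holds for $u=u(e)$. If $e\in U_{ad,h}$ or $\gamma=0$, then

$$I_h\phi-\phi=(I_hu-u)-(I_h\mathcal S-\mathcal S)\le Ch^2.$$

Here we used the concavity of $u-C|x|^2$ and the inequality $I_hw\le w$ for concave $w$. This proves 1° with $\rho(h)=Ch$, and also 2° when $\gamma=0$.

It remains to prove 2° for $\gamma>0$. All quantities are bounded, so we may assume $\delta:=\sqrt2h\le\delta_0$. With Lemma 4, put

$$e_h=I_he^\delta,\qquad v_h=\Pi_hu^\delta\in\mathcal K_h(e_h).$$

Then $\|e-e_h\|_\infty\le Ch$, and

$$\|u-v_h\|\le\|u-\Pi_hu\|+C\|u-u^\delta\|\le Ch.$$

If a cell meets $\Lambda(e)$, all its vertices lie in $\Lambda_\delta$. At these vertices $v_h=\psi(e_h)$. The integral in Lemma 5 is therefore zero, and 2° follows. $\square$

### Convergence results

**Theorem 3.** Assume (H0), and let $\rho$ be as in Theorem 2. Let $s\ge s_0$, and let $e_h$ be any solution of $(\mathcal P_{\varepsilon,h})$.

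1° If $s\notin\Sigma_\varepsilon$, then

$$|m_{\varepsilon,h}(s)-m(s)|+|W(e_h)-m(s)|\le\frac{C\rho(h)}\varepsilon,\qquad\max_iF_i(e_h,u(e_h))\le s+C\rho(h).\tag{4.7}$$

In particular, under (H1), for almost every $s\ge s_0$ and every sufficiently small fixed $\varepsilon$, these errors are $O(h)$.

2° Let $h\to0$. Suppose either that $\varepsilon$ is fixed and $s\notin\Sigma_\varepsilon$, or that $\varepsilon\to0$ and $\rho(h)/\varepsilon\to0$. Then $m_{\varepsilon,h}(s)\to m(s)$. Every sequence of solutions $e_h$ has a subsequence converging uniformly to a solution $e_*$ of $(\mathcal P)$. Along it, $u_h(e_h)\to u(e_*)$ in $V$, and the bending moments converge in $L_2$.

**Proof.** Apply Theorem 2, 2°, to a solution of $(\mathcal P_\varepsilon)$, and Theorem 2, 1°, to $e_h$. With (2.2) this gives

$$m_\varepsilon(s)\le J_\varepsilon(e_h,u(e_h))\le m_{\varepsilon,h}(s)+\frac{C\rho(h)}\varepsilon\le m_\varepsilon(s)+\frac{2C\rho(h)}\varepsilon.\tag{4.8}$$

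If $s\notin\Sigma_\varepsilon$, then $m_\varepsilon(s)=m(s)$ by Theorem 1. Inequalities (3.2) and (4.8) give $\Phi(e_h,u(e_h))\le4C\rho(h)$. Now (3.2) bounds $W(e_h)$ from below, and (4.8) bounds it from above. This proves (4.7). The intersection of the sets $\Sigma_\varepsilon$ has measure zero, which gives the rest of 1°.

For every $s\ge s_0$ we have $m_\varepsilon(s)\le m(s)$. Hence (4.8) yields

$$W(e_h)\le m_{\varepsilon,h}(s)\le m(s)+\frac{C\rho(h)}\varepsilon,\qquad\Phi(e_h,u(e_h))\le C(\varepsilon+\rho(h)).$$

In both cases of 2°, therefore, $\limsup W(e_h)\le m(s)$ and $\Phi(e_h,u(e_h))\to0$. Uniformly convergent subsequences exist by compactness. By Lemma 1 their limits are feasible, and hence optimal. It follows that $W(e_h)$ and $m_{\varepsilon,h}(s)$ tend to $m(s)$. Finally,

$$\|u_h(e_h)-u(e_*)\|\le\rho(h)+C\|e_h-e_*\|_\infty^{1/2}.$$

This also gives the convergence of the moments $a(e_h)\mathbb C\nabla^2u_h(e_h)$. $\square$

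One-sided estimates of order $h$ hold at every feasible stress limit. They also hold for the pointwise criterion $b(e)\mathcal N(\nabla^2u(e))\le s$ almost everywhere, which corresponds to

$$\Phi(e,v)=\int_\Omega[b(e)\mathcal N(\nabla^2v)-s]^+dx.\tag{4.9}$$

**Corollary 1.** Assume (H0) and (H1). Let $\Phi$ be as in Section 2 or as in (4.9), and suppose that $(\mathcal P)$ has a feasible design. For a sufficiently large fixed $K$, the weight attains its minimum on

$$\{e_h\in U_{ad,h}:\ \Phi(e_h,u_h(e_h))\le Kh\}.$$

Every minimizer satisfies $W(e_h)\le m(s)+Ch$ and $\Phi(e_h,u(e_h))\le Ch$. All uniform limit points of these minimizers, as $h\to0$, solve $(\mathcal P)$.

**Proof.** Functional (4.9) also satisfies (2.2), so $(\mathcal P)$ has a solution in both cases. Theorem 2, 2°, applied to that solution, gives a member of the discrete set with weight at most $m(s)+Ch$. The discrete set is compact. Theorem 2, 1°, gives the bound on $\Phi$, and the limit points are treated as in Theorem 3. $\square$

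### Cost functional with measures

Lovíšek (2002, Lemma 8) minimized the total contact force under an additional $H^2$ bound on the thickness. In the present setting this bound is unnecessary, and the minimum can be approximated with a rate.

**Corollary 2.** Under (H0), $\mu(e)(\Omega)$ attains its minimum on $U_{ad}$, and

$$\Big|\min_{e\in U_{ad}}\mu(e)(\Omega)-\min_{e_h\in U_{ad,h}}\mu_h(e_h)(\Omega)\Big|\le C\rho(h).$$

Under (H1) the right-hand side is $O(h)$.

**Proof.** The functional $T(e,v)=\langle A(e)v-f(e),\chi\rangle$ satisfies an estimate of the form (2.2), and $\mu(e)(\Omega)=T(e,u(e))$. Taking $v=\Pi_h\chi$ in (4.5) shows that $\mu_h(e_h)(\Omega)$ is continuous in $e_h$ and equals $T(e_h,u_h(e_h))+O(h)$. Now apply Lemma 1 and Theorem 2. $\square$

### Sharpness of the order

**Theorem 4.** There is a three-layered plate problem with smooth $f_0$ and $\mathcal S$, satisfying (H0), with the following property. For some open interval $I\subset[s_0,\infty)$ and some $c>0$,

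$$m_{\varepsilon,h}(s)\ge m(s)+ch$$

whenever $0<\varepsilon\le1$, $s\in I\setminus\Sigma_\varepsilon$, and $n=2/h$ is odd and sufficiently large.

**Proof.** We construct a symmetric problem and compare all discrete designs with a design that rests on the obstacle at the centre of the plate. For odd $n$ the centre is not a node.

*Step 1. The data.* Let $\mathbb C$ be the identity and $\mathcal N(M)=|M|^2$. Let $\Omega_1^*,\dots,\Omega_4^*$ be the discs of radius $1/8$ centred at $(\pm1/2,0)$ and $(0,\pm1/2)$. Let $\mathcal G_\xi\in V$ solve $\Delta^2\mathcal G_\xi=\delta_\xi$, and put $\kappa=\mathcal G_0(0)>0$.

Let $u_0\in C_0^\infty(\Omega\setminus\{0\})$ be invariant under quarter turns, and put $u_*=u_0+\mathcal G_0$. Define $p_i^*\in V$ by

$$\langle\Delta^2p_i^*,v\rangle=\frac2{|\Omega_i^*|}\int_{\Omega_i^*}\nabla^2u_*:\nabla^2v\,dx\qquad\forall v\in V.$$

The numbers $p_1^*(0)$ and $\partial_1p_1^*(0)$ are obtained by inserting $\mathcal G_0$ and $\partial_{\xi_1}\mathcal G_\xi|_{\xi=0}$ on the right. Neither function is affine on $\Omega_1^*$. Otherwise, by analyticity, it would be affine on $\Omega\setminus\{0\}$, and its distributional bilaplacian would vanish.

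The two numbers are thus non-zero linear functionals of $u_*|_{\Omega_1^*}$. This restriction can be any function smooth on the closed disc. We may therefore fix $u_0$ with $p_1^*(0)<0$ and $\nabla p_1^*(0)\ne0$. By symmetry there are $c_0,c_1>0$ such that

$$p_i^*(0)=-c_0,\qquad\max_{1\le i\le4}\nabla p_i^*(0)\cdot\xi\ge c_1|\xi|\quad\forall\xi\in\mathbb R^2.\tag{4.10}$$

Let $q(P)$ be the mean of $|\nabla^2(u_0+P\mathcal G_0)|^2$ over $\Omega_1^*$, and put $s_*=q(1)$. The function $q$ is convex and $q'(1)=-c_0$, so $q(0)>s_*$.

For small $\tau>0$ take $C_1=C_2=1$, $e_{\min}=1$, $e_{\max}=4+2\kappa\tau$, and

$$a(e)=1+\tau e,\qquad b(e)=\hat b(1+\tau e),\qquad f(e)=\Delta^2u_0+\tau e,\qquad\psi(e)=\frac{e-4-|x|^2}\tau .$$

Here $\hat b(t)=t^2(H+1)^4/(H+t)^4$, with $H$ large and fixed. This is the isotropic three-layered model with zero Poisson ratio and $(\sigma_R/\tau_R)^2=2$, in rescaled variables. The physical thickness is $1+\tau e$, and the physical deflection is $\tau^2u/2$. Condition (H0) holds for small $\tau$.

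In Steps 2–5, constants are independent of $\tau$. Limits and symbols $o(\cdot)$ refer to $\tau+h+|s-s_*|\to0$, uniformly over the discrete designs considered. We write $|x|_1=|x_1|+|x_2|$.

*Step 2. A feasible design.* For $\kappa/2\le t\le2\kappa$, let $e^t=4+\tau t-|x|_1\in U_{ad}$. Solve

$$A(e^t)u^t=f(e^t)+P\delta_0,$$

choosing $P$ so that $u^t(0)=t$. Uniformly in $t$, we have $P\to t/\kappa>0$ and $u^t\to u_0+(t/\kappa)\mathcal G_0$ in $V$. By Lemma 3, for small $\tau$,

$$u^t(x)\ge t-C|x|\ge t-\frac{|x|_1+|x|^2}\tau=\psi(e^t)(x).$$

Hence $u^t=u(e^t)$.

By symmetry the four numbers $F_i(e^t,u^t)$ coincide. They are continuous in $t$ and converge uniformly to $q(t/\kappa)$. Since $q'(1)\neq0$, we can choose $t\to\kappa$ so that they equal $s$. Write $e=e^t$ and $u=u^t$ for this choice. Then

$$m(s)\le W(e)=12+4\tau u(0),\qquad P\to1,\qquad u\to u_*\ \text{in }V,\qquad\nabla u(0)=0.$$

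*Step 3. The weight of a discrete design.* Let $n$ be odd. Let $e_h\in U_{ad,h}$ be any design with $F_i(e_h,u_h)\le s$ for all $i$, where $u_h=u_h(e_h)$. Put $\mu_h=\mu_h(e_h)$.

We have $\psi(e_h)\le2\kappa-|x|^2/\tau$. Take a fixed non-negative $\chi\in C_0^\infty(\Omega)$ equal to one near the origin. Testing (4.1) with $2\kappa\Pi_h\chi$ gives $\|u_h\|\le C$. All contact nodes therefore satisfy $|x|^2\le C\tau$. Taking $v=\Pi_h\chi$ in (4.5) gives $\mu_h(\Omega)\le C$.

Let $\bar u\in V$ solve $A(e_h)\bar u=f(e_h)+\mu_h$. By (4.5), $u_h$ is its Ritz projection. Lemma 3 and (4.4) give

$$\|\nabla\bar u\|_\infty\le C,\qquad\|u_h-\bar u\|\le Ch.\tag{4.11}$$

If $\mu_h$ were zero, $F_1(e_h,u_h)$ would be close to $q(0)>s_*$, which is impossible. So there is a node $\xi\in\operatorname{supp}\mu_h$. As $n$ is odd, $|\xi|\ge h/2$. Put

$$\varphi(x)=e_h(x)-e_h(\xi)+|x-\xi|_1\ge0,\qquad E=\int_\Omega\varphi\,dx,$$

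$$Y=\mu_h(\Omega)-P,\qquad Z=u_h(\xi)-u(0),\qquad R=|\xi|+|Y|+|Z|.$$

Contact at $\xi$ means $e_h(\xi)=4+|\xi|^2+\tau u_h(\xi)$. Also $\int_\Omega|x-\xi|_1dx=4+2|\xi|^2$. Consequently

$$W(e_h)-W(e)=E+2|\xi|^2+4\tau Z,\qquad|e_h-e|\le\varphi+CR.\tag{4.12}$$

Since $|\partial_je_h|\le1$, the function $\varphi$ does not decrease when one moves away from $\xi$ parallel to an axis. Hence $\varphi\le16E$ on $Q=[-3/4,3/4]^2$.

Any other contact node $\xi'$ satisfies $|\xi'-\xi|\ge h$. Thus (4.11) gives $|u_h(\xi')-u_h(\xi)|\le C|\xi'-\xi|$. For small $\tau$ it follows that

$$\varphi(\xi')=|\xi'|^2-|\xi|^2+\tau\big(u_h(\xi')-u_h(\xi)\big)+|\xi'-\xi|_1\ge\tfrac12|\xi'-\xi|.$$

Therefore

$$\operatorname{supp}\mu_h\subset\overline B_{32E}(\xi),\qquad\|e_h-e\|_{L_\infty(Q)}+\|e_h-e\|_{L_1(\Omega)}\le C(E+R).\tag{4.13}$$

*Step 4. Duality.* Define

$$\ell_0(v)=v(\xi),\qquad\ell_i(v)=\frac2{|\Omega_i^*|}\int_{\Omega_i^*}b(e_h)\nabla^2u:\nabla^2v\,dx\quad(i=1,\dots,4).$$

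Put $p_i=A(e_h)^{-1}\ell_i$ and $p_0^*=\mathcal G_0$. Then $p_i\to p_i^*$ in $V$ for $i=0,\dots,4$. By Lemmas 2 and 3 the $p_i$ are bounded in $C^{1,1/2}(\overline B_{1/4}(0))$, so they also converge in $C^1$ on this ball. By the same lemmas, $\nabla^2u$ and $\nabla^2p_i$ are bounded outside $Q$.

Galerkin orthogonality and (4.11) give

$$\ell_i(u_h-\bar u)=\langle A(e_h)(u_h-\bar u),p_i-\Pi_hp_i^*\rangle=o(h)=o(R).$$

The equations for $\bar u$ and $u$ give

$$\ell_i(\bar u-u)=\int p_i\,d\mu_h-Pp_i(0)+\tau\int_\Omega(e_h-e)\big(p_i-\nabla^2u:\nabla^2p_i\big)dx.$$

The last factor in the last integral is bounded in $L_1(Q)$ and in $L_\infty(\Omega\setminus Q)$. By (4.13), the last term is $O(\tau(E+R))$, and $\int p_i\,d\mu_h=(P+Y)p_i(\xi)+O(E)$. Thus

$$\ell_i(u_h-u)=p_i^*(0)Y+\nabla p_i^*(0)\cdot\xi+O(E)+o(R).\tag{4.14}$$

By symmetry $\nabla\mathcal G_0(0)=0$. Also $u(\xi)-u(0)=O(|\xi|^{3/2})$. Hence (4.14) with $i=0$ gives

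$$Z=\kappa Y+O(E)+o(R).\tag{4.15}$$

For $i\ge1$, the convexity of $F_i(e_h,\cdot)$ and (4.13) give

$$0\ge F_i(e_h,u_h)-F_i(e,u)\ge\ell_i(u_h-u)-C\tau(E+R).$$

Take the maximum over $i$, and use (4.10), (4.14) and (4.15):

$$c_1|\xi|\le\frac{c_0}\kappa Z+O(E)+o(R).\tag{4.16}$$

*Step 5. The lower bound.* By (4.16), the negative part of $Z$ is at most $O(E)+o(R)$. So $|Z|\le Z+O(E)+o(R)$. Add the bounds for $|Y|$ and $|\xi|$ from (4.15) and (4.16), and absorb $o(R)$. We obtain $R\le C'Z+C''E$ with positive constants $C'$ and $C''$. If $4\tau C''\le C'$, then (4.12) yields

$$W(e_h)-m(s)\ge E+4\tau Z\ge\frac{4\tau R}{C'}\ge\frac{2\tau h}{C'}.\tag{4.17}$$

*Step 6. The penalized problem.* Fix $\tau$ and an open interval $I$ around $s_*$, both so small that (4.17) holds for all stress limits in $I$ and all sufficiently large odd $n$. Put $c=2\tau/C'$.

Let $s\in I\setminus\Sigma_\varepsilon$, and let $e_h$ solve $(\mathcal P_{\varepsilon,h})$. By Theorems 2 and 3, $s'=s+\Phi(e_h,u_h(e_h))$ tends to $s$ as $h\to0$, so it eventually lies in $I$. The design $e_h$ satisfies the discrete constraints with the limit $s'$. Using (4.17) and $s\notin\Sigma_\varepsilon$, we conclude that

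$$m_{\varepsilon,h}(s)=W(e_h)+\frac{s'-s}\varepsilon\ge m(s')+ch+\frac{s'-s}\varepsilon\ge m(s)+ch.\qquad\square$$

## References

1. BRENNER S.C., SUNG L.-Y., ZHANG Y., 2012, Finite element methods for the displacement obstacle problem of clamped plates, *Math. Comp.*, **81**, 1247-1262
2. BURKE J.V., 1991, Calmness and exact penalization, *SIAM J. Control Optim.*, **29**, 493-497
3. CAFFARELLI L.A., FRIEDMAN A., 1979, The obstacle problem for the biharmonic operator, *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, **6**, 151-184
4. CLARKE F.H., 1983, *Optimization and Nonsmooth Analysis*, Wiley, New York
5. DAUGE M., 1988, *Elliptic Boundary Value Problems on Corner Domains*, Lecture Notes in Math. 1341, Springer, Berlin
6. DECKELNICK K., HINZE M., JORDAN T., 2015, An optimal shape design problem for plates, arXiv:1506.03369
7. FALK R.S., 1974, Error estimates for the approximation of a class of variational inequalities, *Math. Comp.*, **28**, 963-971
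8. FREHSE J., 1973, On the regularity of the solution of the biharmonic variational inequality, *Manuscripta Math.*, **9**, 91-103
9. GIRAULT V., SCOTT L.R., 2002, Hermite interpolation of nonsmooth functions preserving boundary conditions, *Math. Comp.*, **71**, 1043-1074
10. HLAVÁČEK I., 1994, Weight minimization of an elastic plate with a unilateral inner obstacle by a mixed finite element method, *Applications of Mathematics*, **39**, 5, 375-394
11. HLAVÁČEK I., LOVÍŠEK J., 2001, Control in obstacle-pseudoplate problems with friction on the boundary. Optimal design and problems with uncertain data, *Applicationes Mathematicae*, **28**, 4, 407-426
12. JOHN F., 1955, *Plane Waves and Spherical Means Applied to Partial Differential Equations*, Interscience, New York
13. KOZLOV V., MAZ'YA V., 2001, Boundary behavior of solutions to linear and nonlinear elliptic equations in plane convex domains, *Math. Res. Lett.*, **8**, 189-193
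14. KOZLOV V.A., MAZ'YA V.G., ROSSMANN J., 2001, *Spectral Problems Associated with Corner Singularities of Solutions to Elliptic Equations*, American Mathematical Society, Providence
15. LOVÍŠEK J., 2002, Control in obstacle three-layered plate problem, *Journal of Theoretical and Applied Mechanics*, **40**, 3
16. MEYER C., THOMA O., 2013, A priori finite element error analysis for optimal control of the obstacle problem, *SIAM J. Numer. Anal.*, **51**, 605-628
17. SCOTT R., 1973, Finite element convergence for singular data, *Numer. Math.*, **21**, 317-327
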